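# A short convergence proof for a first-order interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract** Tseng, Bomze and Schachinger analyzed a first-order interior-point method, with scaling exponent $\gamma>0$, for maximizing a smooth function over a polyhedron. We give a short, self-contained proof of their rate theorem for quadratic, possibly indefinite, objectives. The hypotheses are theirs: a bounded level set and an Armijo rule whose initial stepsizes stay away from zero. The objective values converge at the rate $\mathcal O(k^{-1/\max\{\gamma,2\gamma-1\}})$, and for $\gamma<1$ the iterates converge. Their further statements under primal nondegeneracy are also recovered. The proof applies an identity for unconstrained quadratic functions to the Lagrangian of a face and uses no polyhedral error bound. We also shorten the proof of their global convergence theorem.

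**Keywords** Linearly constrained optimization · Affine scaling · Replicator dynamics · Łojasiewicz inequality · Convergence rate

**Mathematics Subject Classification** 65K05 · 90C20 · 90C26 · 90C51

## 1 Introduction

We study the problem

$$\max_{x\in\Lambda} f(x),\qquad \Lambda=\{x\in\mathbb R^n\mid Ax=b,\ x\ge 0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $A\in\mathbb R^{m\times n}$ has rank $m$. We write $\operatorname{ri}\Lambda=\{x\in\Lambda\mid x>0\}$ and $X=\operatorname{Diag}(x)$. The norm $\|\cdot\|$ is Euclidean, and $x_J$ is the subvector of $x$ indexed by $J$. A point $x\in\Lambda$ is *stationary* if some $p\in\mathbb R^m$ satisfies $\nabla f(x)-A^\top p\le0$ and $X(\nabla f(x)-A^\top p)=0$.

Fix $\gamma>0$, and for $x\in\operatorname{ri}\Lambda$ put

$$p(x)=(AX^{2\gamma}A^\top)^{-1}AX^{2\gamma}\nabla f(x),\qquad r(x)=\nabla f(x)-A^\top p(x).\tag{2}$$

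The method of Tseng, Bomze and Schachinger [21] starts from $x^0\in\operatorname{ri}\Lambda$ and iterates

$$x^{k+1}=x^k+\alpha^kd^k,\qquad d^k=(X^k)^{2\gamma}r(x^k),\qquad k=0,1,\dots\tag{3}$$

For $\gamma=1$ this is first-order affine scaling, which goes back to Dikin [9]; see [6,11,16] for nonlinear objectives. For $\gamma=\frac12$ on the unit simplex, $d^k$ is the direction of the replicator dynamics, whose convergence was studied in [14]. Saigal [19] considered power scalings for linear $f$.

There are two convergence theorems in [21]. The first concerns cluster points for general $f$. The second, which we take as the main result, gives rates for quadratic $f$. Its proof follows Tseng [20]. It attaches an auxiliary polyhedron to each index set, applies Hoffman's error bound [12] twice, shows that $f$ is constant on that polyhedron, and compares each iterate with a nearby point of it. The rate analysis of Hessian barrier algorithms in [5] builds on the same technique.

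More recent work uses Kurdyka–Łojasiewicz (KŁ) inequalities. Chen and So [8] and Chen, Fan and So [7] prove iterate convergence of Bregman methods, which are different iterations, from scaled KŁ inequalities for subanalytic functions. Ouyang [18] transfers KŁ exponents through the substitution $x_j=y_j^2$, which corresponds to $\gamma=\frac12$. He assumes either strict complementarity, or convexity and an error bound. The unscaled KŁ exponent of a quadratic program is known to be $\frac12$ [10,13]. We use none of these results.

Our proof treats the multipliers as variables. For quadratic $f$, the Lagrangian of the face $\{x_J=0\}$ is a quadratic function on a whole Euclidean space. If such a function has a critical point, then it differs from its critical value by a quadratic form in its gradient. It follows in a few lines (Lemma 4) that the gap between $f(x^k)$ and its limit is at most a multiple of

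$$\sum_j|r_j|\min\{x_j,|r_j|\},\qquad x=x^k,\quad r=r(x^k),$$

once this sum tends to zero. The sum does not involve $\gamma$ explicitly. The sublinear and linear rates come from two scalar bounds on its terms.

We prove both theorems of [21], with their original numbers, hypotheses and conclusions. The proof of Theorem 2 needs only Lemmas 1–4 and parts (a) and (d) of Theorem 1.

## 2 Properties of the search direction

Part (a) of the first lemma is standard. Part (b) is a classical bound for weighted least squares, due to Dikin; see [3,22] and also [5]. We include its proof.

**Lemma 1** *Let $x\in\operatorname{ri}\Lambda$ and $d=X^{2\gamma}r(x)$.*

(a) *$Ad=0$ and $\nabla f(x)^\top d=\|X^\gamma r(x)\|^2$.*

(b) *$\|p(x)\|\le C_A\|\nabla f(x)\|$, where $C_A$ depends only on $A$.*

*Proof* (a) By (2), $Ad=0$. Hence $\nabla f(x)^\top d=r(x)^\top d=\|X^\gamma r(x)\|^2$.

(b) Let $g=\nabla f(x)$, and let $G_i$ be $A^\top$ with its $i$th column replaced by $g$. Let $B$ range over the index sets of nonsingular $m\times m$ submatrices $A_B$ of $A$, and put $w_B=\det(A_B)^2\prod_{j\in B}x_j^{2\gamma}>0$. Cramer's rule and the Cauchy–Binet formula give

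$$p_i(x)=\frac{\det(AX^{2\gamma}G_i)}{\det(AX^{2\gamma}A^\top)}=\frac{\sum_Bw_B\,(A_B^{-\top}g_B)_i}{\sum_Bw_B}.$$

Thus $p(x)$ is a convex combination of the vectors $A_B^{-\top}g_B$, and $C_A=\max_B\|A_B^{-1}\|$ works. □

The following primal nondegeneracy condition is in force only where we say so.

**Assumption 1** *At every $x\in\Lambda$, the columns of $A$ indexed by the support of $x$ span $\mathbb R^m$.*

**Lemma 2** *Under Assumption 1, formula (2) defines continuous maps $p$ and $r$ on all of $\Lambda$. If $x\in\Lambda$ and $X(\nabla f(x)-A^\top q)=0$, then $p(x)=q$.*

*Proof* The matrix $AX^\gamma$ has rank $m$, so $AX^{2\gamma}A^\top$ is invertible throughout $\Lambda$. The condition on $q$ implies $AX^{2\gamma}\nabla f(x)=AX^{2\gamma}A^\top q$. □

## 3 Stepsize rule

We abbreviate

$$g^k=\nabla f(x^k),\qquad r^k=r(x^k),\qquad \eta^k=(X^k)^\gamma r^k.$$

Fix $\beta,\sigma\in(0,1)$. At iteration $k$, an initial stepsize $\alpha_0^k>0$ is chosen with $x^k+\alpha_0^kd^k>0$. The *Armijo rule* takes for $\alpha^k$ the largest $\alpha\in\{\alpha_0^k,\alpha_0^k\beta,\alpha_0^k\beta^2,\dots\}$ such that

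$$f(x^k+\alpha d^k)\ge f(x^k)+\sigma\alpha\,(g^k)^\top d^k.\tag{4}$$

By Lemma 1(a), either $d^k=0$ or $(g^k)^\top d^k>0$, so $\alpha^k$ exists. By induction, every $x^k$ lies in $\operatorname{ri}\Lambda$ and in the closed set

$$\Lambda^0=\{x\in\Lambda\mid f(x)\ge f(x^0)\}.$$

The next lemma is the usual backtracking estimate (cf. [4, Sect. 1.2]), written in terms of $\eta^k$.

**Lemma 3** *Let $\Lambda^0$ be bounded and put $M=\max_{x\in\Lambda^0}\|x\|^\gamma$. For every $k$,*

$$f(x^{k+1})-f(x^k)\ge\sigma\alpha^k\|\eta^k\|^2,\qquad \|d^k\|\le M\|\eta^k\|.\tag{5}$$

*If $\alpha^k<\alpha_0^k$, then some $y^k\in\Lambda$ satisfies*

$$\|y^k-x^k\|\le\frac M\beta\,\alpha^k\|\eta^k\|,\qquad (1-\sigma)\|\eta^k\|<M\|\nabla f(y^k)-g^k\|.\tag{6}$$

*Proof* The inequalities (5) follow from (4), Lemma 1(a) and $d^k=(X^k)^\gamma\eta^k$. If $\alpha^k<\alpha_0^k$, then (4) fails at $\alpha=\alpha^k/\beta$. The mean value theorem gives a point $y^k$ between $x^k$ and $x^k+(\alpha^k/\beta)d^k$ with $\nabla f(y^k)^\top d^k<\sigma\|\eta^k\|^2$. Therefore

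$$(1-\sigma)\|\eta^k\|^2<(g^k-\nabla f(y^k))^\top d^k\le M\|\eta^k\|\,\|\nabla f(y^k)-g^k\|.\qquad\square$$

## 4 Global convergence

In part (c) below we use a theorem of Ostrowski [17]: if a sequence in $\mathbb R^n$ is bounded and its successive differences tend to zero, then its set of cluster points is connected.

**Theorem 1** *Let $\Lambda^0$ be bounded, and let $\{x^k\}$ be generated by (3) with the Armijo rule.*

(a) *All iterates lie in $\operatorname{ri}\Lambda$, the values $f(x^k)$ increase weakly to a finite limit $\upsilon$, and $\{x^k\}$, $\{r^k\}$, $\{d^k\}$ are bounded.*

(b) *If $\inf_k\alpha_0^k>0$, then $(g^k)^\top d^k=\|\eta^k\|^2\to0$, and for each cluster point $\bar x$ there is a $\bar p$ with $\bar X(\nabla f(\bar x)-A^\top\bar p)=0$. If also $\sup_k\alpha_0^k<\infty$, then $x^{k+1}-x^k\to0$.*

(c) *Let $\inf_k\alpha_0^k>0$ and $\sup_k\alpha_0^k<\infty$, let Assumption 1 hold, and put $\Lambda_{\rm cs}=\{x\in\Lambda\mid Xr(x)=0,\ f(x)=\upsilon\}$. Then all cluster points are stationary in each of the following cases:*

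- (i) *$f$ is concave or convex;*
- (ii) *every point of $\Lambda_{\rm cs}$ is isolated, in which case $\{x^k\}$ converges;*
- (iii) *$x_j\ne r_j(x)$ for all $x\in\Lambda_{\rm cs}$ and all $j$.*

(d) *If $\inf_k\alpha_0^k>0$ and $\nabla f$ is Lipschitz on $\Lambda$, then $\inf_k\alpha^k>0$.*

*Proof* (a) The iterates lie in $\operatorname{ri}\Lambda$ and in the compact set $\Lambda^0$, and $f(x^k)$ is monotone by (5). By Lemma 1(b), $\{p(x^k)\}$ is bounded. Hence so are $\{r^k\}$ and $\{d^k\}$.

(b) By (5), $\alpha^k\|\eta^k\|^2\to0$. Suppose that $\|\eta^k\|\ge\varepsilon>0$ along a subsequence. Along it, $\alpha^k\to0$ and $\alpha^k\|\eta^k\|\to0$, so (6) eventually applies and $y^k-x^k\to0$. Since $\nabla f$ is uniformly continuous on bounded sets, (6) forces $\eta^k\to0$ along the subsequence, a contradiction. Thus $\eta^k\to0$.

Given a cluster point $\bar x$, pass to a subsequence on which $(x^k,p(x^k))\to(\bar x,\bar p)$. Then $\bar X^\gamma(\nabla f(\bar x)-A^\top\bar p)=0$, as required. The last claim follows from $\|x^{k+1}-x^k\|\le M\alpha_0^k\|\eta^k\|$.

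(c) By (b) and Lemma 2, the set $\Omega$ of cluster points is connected and contained in $\Lambda_{\rm cs}$. Fix $j$. We must show that

$$U=\{x\in\Omega\mid r_j(x)>0\}$$

is empty. First, $U\neq\Omega$. Otherwise $r_j^k>0$ for all large $k$, so $x_j^k$ eventually increases, and every $x\in\Omega$ has $x_jr_j(x)>0$. This is impossible in $\Lambda_{\rm cs}$. Since $U$ is open in the connected set $\Omega$, it now suffices to show that $U$ is closed.

In case (ii), $\Omega$ is a single point. In case (iii), $U=\{x\in\Omega\mid x_j\le r_j(x)\}$.

In case (i), we show that $r$ is locally constant on $\Omega$. Let $x\in\Omega$, and let $y\in\Omega$ be so close to $x$ that $r_i(y)\ne0$ whenever $r_i(x)\ne0$. Then $Yr(y)=0$ implies $Yr(x)=0$, and so

$$\nabla f(x)^\top(y-x)=r(x)^\top(y-x)=0=f(y)-f(x).$$

The concave or convex function $z\mapsto f(z)-\nabla f(x)^\top z$ has a global extremum at $x$, and it takes the same value at $y$. Its gradient therefore vanishes at $y$, that is, $\nabla f(y)=\nabla f(x)$. Now $Y(\nabla f(y)-A^\top p(x))=Yr(x)=0$, and Lemma 2 gives $r(y)=r(x)$.

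(d) Let $L>0$ be a Lipschitz constant. If $\alpha^k<\alpha_0^k$, the two inequalities in (6) give $\alpha^k>\beta(1-\sigma)/(LM^2)$. □

The observations that $x_j^k$ increases while $r_j^k>0$, and that $\nabla f$ is constant on a set of extrema [15], are used in [11,16,21]. Here a single open-and-closed argument covers all three cases of (c) and replaces Appendix A of [21].

For $\gamma\ge\frac12$, the ratios $d_j^k/x_j^k$ are bounded by (a), so one can always arrange that $\inf_k\alpha_0^k>0$. For $\gamma<\frac12$ this condition is a restriction, both here and in [21].

## 5 Convergence rate when $f$ is quadratic

From now on $f(x)=\frac12x^\top Qx+c^\top x$, where $Q$ is symmetric and may be indefinite. The following lemma is the key step. It concerns arbitrary feasible points and multipliers.

**Lemma 4** *Let $x^k\in\Lambda$ and $p^k\in\mathbb R^m$ be any sequences, and put*

$$r^k=\nabla f(x^k)-A^\top p^k,\qquad e_k=\sum_{j=1}^n|r_j^k|\min\{x_j^k,|r_j^k|\}.$$

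*If $f(x^k)\to\upsilon$ and $e_k\to0$, then $|f(x^k)-\upsilon|=\mathcal O(e_k)$.*

*Proof* The set $J=\{j\mid x_j^k\le|r_j^k|\}$ takes finitely many values. Splitting the sequence into finitely many subsequences, we may assume that $J$ does not depend on $k$. Consider the Lagrangian

$$\mathcal L(x,p,s)=f(x)-p^\top(Ax-b)-s^\top x_J,$$

a quadratic function of the unconstrained variable $z=(x,p,s)$. At $z^k=(x^k,p^k,r_J^k)$, the only components of $\nabla\mathcal L$ that can be nonzero are $r_j^k$ for $j\notin J$ and $-x_j^k$ for $j\in J$. Hence

$$\|\nabla\mathcal L(z^k)\|^2=\sum_j\min\{x_j^k,|r_j^k|\}^2\le e_k,\qquad |f(x^k)-\mathcal L(z^k)|\le\sum_{j\in J}|r_j^k|x_j^k\le e_k.\tag{7}$$

The range of the affine map $\nabla\mathcal L$ is closed and $e_k\to0$, so $\nabla\mathcal L(z^*)=0$ for some $z^*$. Let $H$ be the Hessian of $\mathcal L$ and $H^+$ its pseudoinverse. Since $\nabla\mathcal L(z)=H(z-z^*)$ and $HH^+H=H$,

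$$\mathcal L(z)-\mathcal L(z^*)=\tfrac12(z-z^*)^\top H(z-z^*)=\tfrac12\nabla\mathcal L(z)^\top H^+\nabla\mathcal L(z).\tag{8}$$

By (7) and (8),

$$|f(x^k)-\mathcal L(z^*)|\le\left(1+\tfrac12\|H^+\|\right)e_k.$$

Letting $k\to\infty$ shows that $\mathcal L(z^*)=\upsilon$. □

Sorting the indices according to whether $x_j$ or $r_j$ is small is taken from [20,21]. Identity (8) is the classical reason why a quadratic function has Łojasiewicz exponent $\frac12$. The idea of passing such an exponent from a Lagrangian to an equality constrained problem appears in Li and Pong [13].

**Theorem 2** *Let $f$ be quadratic and $\Lambda^0$ bounded. Let $\{x^k\}$ be generated by (3) with the Armijo rule and $\inf_k\alpha_0^k>0$. Put $\upsilon=\lim_kf(x^k)$, $\bar\gamma=\max\{1+\gamma,2\gamma\}$ and $\omega=1/(\bar\gamma-1)$.*

(a) *For some $C>0$, we have $0\le\upsilon-f(x^k)\le Ck^{-\omega}$ for all $k\ge1$.*

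(b) *Let $\gamma<1$. Then $\{x^k\}$ converges to some $\bar x\in\Lambda^0$, and for some $C'>0$,*

$$\|x^k-\bar x\|\le C'k^{-\frac{1-\gamma}{2\gamma}}\qquad\forall k\ge1.$$

*If Assumption 1 holds as well, then $\bar x$ is stationary and the following are true.*

- (i) *If $\gamma\le\frac12$ and $\bar x-r(\bar x)>0$, then $f(x^k)\to\upsilon$ linearly in the quotient sense, and $\|x^k-\bar x\|\to0$ linearly in the root sense.*
- (ii) *If $\gamma\ge\frac12$, $\sup_k\alpha_0^k<\infty$ and $\bar x-r(\bar x)\not>0$, then $\|x^k-\bar x\|$ does not converge linearly in either sense.*

*Proof* Put $\Delta_k=\upsilon-f(x^k)$. By Theorem 1(a),(d), the sequences $\{x^k\}$ and $\{r^k\}$ are bounded and $\underline\alpha=\inf_k\alpha^k>0$. So (5) gives $\eta^k\to0$.

If some $\eta^k=0$, the method stays from then on at a point $\bar x>0$ with $r(\bar x)=0$, and all claims are trivial. We therefore assume that $\eta^k\ne0$ for all $k$. Then $\Delta_k>0$ for all $k$, by (5).

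*A gradient inequality.* Let $\theta=2\gamma/\bar\gamma\in(0,1]$. Since $\min\{u,v\}\le u^\theta v^{1-\theta}$ for $u,v\ge0$,

$$|r_j^k|\min\{x_j^k,|r_j^k|\}\le(x_j^k)^\theta|r_j^k|^{2-\theta}=|\eta_j^k|^{2/\bar\gamma}\,|r_j^k|^{2(\bar\gamma-1-\gamma)/\bar\gamma}.\tag{9}$$

The last exponent is nonnegative, so $e_k=\mathcal O(\|\eta^k\|^{2/\bar\gamma})$. By Lemma 4 with $p^k=p(x^k)$, there is a $\kappa>0$ such that

$$\Delta_k^{\nu}\le\kappa\|\eta^k\|^2\qquad\forall k\tag{10}$$

holds with $\nu=\bar\gamma$.

*Two consequences.* Whenever (10) holds with some $\nu\ge1$, it combines with (5) to give

$$\Delta_k-\Delta_{k+1}\ge\mu\Delta_k^\nu,\qquad \mu=\sigma\underline\alpha/\kappa.\tag{11}$$

If moreover $\nu<2$, then (5), (10) and the concavity of $t^{1-\nu/2}$ give

$$\|x^{k+1}-x^k\|\le\frac{M(\Delta_k-\Delta_{k+1})}{\sigma\|\eta^k\|}\le\frac{M\sqrt\kappa}{\sigma}\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{\nu/2}}\le C_1\left(\Delta_k^{1-\nu/2}-\Delta_{k+1}^{1-\nu/2}\right)$$

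for a constant $C_1$. The right side telescopes. Hence $\{x^k\}$ converges to some $\bar x\in\Lambda^0$, and

$$\|x^k-\bar x\|\le C_1\Delta_k^{1-\nu/2}.\tag{12}$$

(a) By the convexity of $t^{1-\bar\gamma}$ and (11) with $\nu=\bar\gamma$,

$$\Delta_{k+1}^{1-\bar\gamma}-\Delta_k^{1-\bar\gamma}\ge(\bar\gamma-1)\Delta_k^{-\bar\gamma}(\Delta_k-\Delta_{k+1})\ge\mu/\omega.$$

Summing gives $\Delta_k^{-1/\omega}\ge k\mu/\omega$, which is the claim.

(b) Here $\bar\gamma=1+\gamma<2$ and $\omega=1/\gamma$, so (a) and (12) give the convergence of $\{x^k\}$ and its rate.

Under Assumption 1, $r^k\to\bar r=r(\bar x)$ by Lemma 2, and $\eta^k\to0$ gives $\bar X\bar r=0$. If $\bar r_j>0$, then $x_j^k$ eventually increases, so $\bar x_j\bar r_j>0$, a contradiction. Hence $\bar r\le0$ and $\bar x$ is stationary.

In case (i), there is a $\delta>0$ with $\max\{x_j^k,|r_j^k|\}\ge\delta$ for all $j$ and all large $k$. In place of (9) we then have

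$$|r_j^k|\min\{x_j^k,|r_j^k|\}=\frac{x_j^k(r_j^k)^2}{\max\{x_j^k,|r_j^k|\}}\le\frac{(x_j^k)^{1-2\gamma}}{\delta}\,(\eta_j^k)^2.\tag{13}$$

As $\gamma\le\frac12$, this gives $e_k=\mathcal O(\|\eta^k\|^2)$. By Lemma 4, (10) holds with $\nu=1$ and a new constant $\kappa$. Now (11) and (12) read $\Delta_{k+1}\le(1-\mu)\Delta_k$ and $\|x^k-\bar x\|\le C_1\Delta_k^{1/2}$.

In case (ii), $\bar x_j=\bar r_j=0$ for some $j$. Since $\{\alpha^k\}$ is bounded and $\gamma\ge\frac12$,

$$x_j^{k+1}/x_j^k=1+\alpha^k(x_j^k)^{2\gamma-1}r_j^k\to1.$$

Thus $\|x^k-\bar x\|^{1/k}\ge(x_j^k)^{1/k}\to1$, which excludes linear convergence. □

The passage from (10) to the rates is the standard Łojasiewicz argument [1,2]. The telescoping step and the argument for case (ii) are as in [21], which adapts [14]. The simplification lies in the derivation of (10). Lemma 4 replaces the auxiliary polyhedra, both applications of Hoffman's bound, and the comparison with nearby points. Inequality (9) treats all $\gamma>0$ together, and (13) avoids repeating the analysis under strict complementarity.

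Inequality (9) also explains the exponent. We need $\bar\gamma\ge2\gamma$ to have $\theta\le1$, and $\bar\gamma\ge1+\gamma$ to have a nonnegative power of $|r_j^k|$.

The proof also settles two details left incomplete in [21]. The boundedness of $\{r^k\}$ without Assumption 1 is used there for $\gamma>1$ without proof, and it follows from Lemma 1(b). The induction used there for part (a) invokes $\omega\le1$, which fails when $\gamma<1$, whereas the convexity argument above applies to every $\omega>0$. Like [21], Theorem 2 makes no claim about convergence of the iterates when $\gamma\ge1$.
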